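# The Critical Relaxation Exponent of a Hybrid-Extragradient Scheme Depends on the Dimension of Its Parameter Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Wu, and Fan proved that a hybrid-extragradient scheme converges strongly to a common solution of finitely many equilibrium problems, a fixed point problem, and a monotone Lipschitz variational inequality in a Hilbert space. Their relaxation parameters $\alpha_n$ lie in a compact subinterval of $(0,1)$. We study how fast $\alpha_n$ may tend to $1$. Let the step sizes and resolvent parameters vary in a compact regular set of dimension $D$, and let $\alpha_n=1-n^{-\gamma}$. We prove that the scheme converges to the nearest solution, for all consistent problems and all such parameter sequences, if and only if $\gamma\le\max\{1/2,\,2/(2+D)\}$. For at least two equilibrium problems, nondecreasing $\alpha_n$, and the original assumptions on the other parameters, $\sum(1-\alpha_n)^2=\infty$ is necessary and sufficient in the same sense. The counterexamples are infinite-dimensional.

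## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The mapping $S:C\to C$ is nonexpansive, $A:C\to H$ is monotone and $L$-Lipschitz continuous, and $F_1,\dots,F_M:C\times C\to\mathbb R$ satisfy conditions (A1)–(A4) of Section 2. We write

$$\mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\qquad \mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$

and we assume that the closed convex set

$$\Omega=\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)\cap\bigcap_{k=1}^M\mathrm{EP}(F_k)\tag{1.1}$$

is nonempty. These data, together with a point $x_0\in H$, will be called a *problem*. See [1, 2] for background.

Mann's iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sx_n$ converges weakly to a fixed point when $\sum\alpha_n(1-\alpha_n)=\infty$ [3]. Takahashi, Takeuchi, and Kubota [4] obtained strong convergence by adding projections onto shrinking sets, under the stronger condition $\sup\alpha_n<1$. Korpelevič [5] introduced the extragradient method for variational inequalities, and Nadezhkina and Takahashi [6] gave a strongly convergent hybrid version of it.

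Peng, Wu, and Fan [7] combined these devices with the resolvents $T_r^F$ of the bifunctions. Their scheme starts from $C_1=C$ and $x_1=P_Cx_0$:

$$\begin{aligned}
u_n&=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\
y_n&=P_C(u_n-\lambda_nAu_n),\\
w_n&=\alpha_nx_n+(1-\alpha_n)SP_C(u_n-\lambda_nAy_n),\\
C_{n+1}&=\{z\in C_n:\|w_n-z\|\le\|x_n-z\|\},\\
x_{n+1}&=P_{C_{n+1}}x_0.
\end{aligned}\tag{1.2}$$

By [7, Theorem 3.1], $x_n\to P_\Omega x_0$ if $\{\alpha_n\}\subset[c,d]\subset(0,1)$ and

$$\{\lambda_n\}\subset[a,b]\subset(0,1/L),\qquad r_{k,n}>0,\qquad \liminf_{n\to\infty}r_{k,n}>0\quad(1\le k\le M).\tag{1.3}$$

For a related shrinking projection method, Kimura and Takahashi [8] used the convergence of projections onto nested sets to relax the coefficient condition to $\liminf\alpha_n<1$. Uba [9] recently treated countable systems in Banach spaces, with fixed weights. Neither result allows $\alpha_n\to1$. The steps of hybrid methods are well known to be square summable (see [10, Section 4.3]). This leads quickly to the sufficient condition $\sum(1-\alpha_n)^2=\infty$, for which we claim no novelty. Sulaver [11] found sharp parameter thresholds for a different method, a viscosity iteration with vanishing resolvent parameters.

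In this paper we leave (1.2) unchanged and let $\alpha_n\to1$. The permissible speed turns out to depend on the geometry of the set in which the *other* parameters

$$\vartheta_n=(\lambda_n,r_{1,n},\dots,r_{M,n})$$

vary, although they stay away from all degenerate values. For $\alpha_n=1-n^{-\gamma}$, convergence to $P_\Omega x_0$ for every problem and every parameter sequence holds in exactly the following ranges.

| Compact range of $\vartheta_n$ in $(0,1/L)\times(0,\infty)^M$ | Exact condition |
|---|---|
| finite set | $\gamma\le1$ |
| one parameter in an interval, the others constant | $\gamma\le2/3$ |
| two or more parameters in intervals | $\gamma\le1/2$ |
| $D$-regular set (Definition 2.5) | $\gamma\le\max\{1/2,\,2/(2+D)\}$ |

Thus, for regular sets, the square-summability argument can be improved precisely when $D<2$, and the Mann-type condition $\sum(1-\alpha_n)=\infty$ is insufficient whenever $D>0$. To our knowledge this dependence on dimension has not been observed before.

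The convergence proof uses the point-deletion argument of Young [12]. The counterexamples use two familiar tools, Lipschitz extension and the introduction of new orthogonal directions as in lower complexity bounds [13]. Their main ingredient is a recursion that frees these directions for repeated use.

## 2. Preliminaries

If $Q\subset H$ is nonempty, closed, and convex, then

$$\|z-P_Qx\|^2\le\|z-x\|^2-\|P_Qx-x\|^2\qquad(x\in H,\ z\in Q).\tag{2.1}$$

Suppose that $Q$ is intersected with a closed half-space that meets $Q$ and excludes $P_Qx$. Then the new projection of $x$ lies on the boundary of the half-space. Otherwise it would minimize the distance to $x$ on $Q$ locally, and hence globally.

The conditions on a bifunction $F$ are those of [2]:

- (A1) $F(x,x)=0$ for $x\in C$;
- (A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;
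- (A4) $F(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

**Lemma 2.1** (see [1, 2]). *Let $F$ satisfy (A1)–(A4). For $r>0$ and $x\in H$ there is a unique $z=T_r^Fx\in C$ such that*

$$F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\qquad(y\in C).\tag{2.2}$$

*The mapping $T_r^F$ is firmly nonexpansive, and $\mathrm{Fix}(T_r^F)=\mathrm{EP}(F)$.*

Let $z=T_r^Fx$ and $z'=T_{r'}^Fx$. Adding the two instances of (2.2) and using (A2) gives $\langle z'-z,\ z-z'+(1-r/r')(z'-x)\rangle\ge0$. This yields the standard estimate

$$\|T_r^Fx-T_{r'}^Fx\|\le|1-r/r'|\,\|x-T_{r'}^Fx\|.\tag{2.3}$$

**Lemma 2.2** (see [7, (3.7)]). *Let $u\in C$, $0<\lambda<1/L$, $y=P_C(u-\lambda Au)$, and $v\in\mathrm{VI}(C,A)$. Then*

$$\|P_C(u-\lambda Ay)-v\|^2\le\|u-v\|^2-(1-\lambda^2L^2)\|u-y\|^2.$$

**Lemma 2.3** (Kirszbraun–Valentine, see [14]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

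The next lemma is proved by Young's argument [12].

**Lemma 2.4.** *Let $G:C\to H$ be $\kappa$-Lipschitz continuous and let $p\ge1$. Suppose that $z_0,\dots,z_p\in C$ and $t_0\le\dots\le t_p$ satisfy $\|z_i-z_j\|^2\le t_j-t_i$ for $i<j$. Then*

$$\sum_{i=0}^{p-1}\langle Gz_i,z_i-z_{i+1}\rangle\le\langle Gz_0,z_0-z_p\rangle+\kappa(t_p-t_0)(1+\log p).$$

*Proof.* Deleting an interior point $z_i$ decreases the sum by

$$\langle Gz_i-Gz_{i-1},z_i-z_{i+1}\rangle\le\frac\kappa2(t_{i+1}-t_{i-1}).$$

For $p\ge2$, some interior index satisfies $t_{i+1}-t_{i-1}\le2(t_p-t_0)/(p-1)$. Delete that point, and repeat until only $z_0$ and $z_p$ remain. The total decrease is at most $\kappa(t_p-t_0)\sum_{j<p}1/j$. □

**Definition 2.5.** A *parameter set* is a nonempty compact set $\Lambda\subset(0,1/L)\times(0,\infty)^M$. For $D\ge0$ we consider two properties, each with some constant $c_0>0$.

- $(U_D)$ For $0<\eta\le1$, the set $\Lambda$ can be covered by at most $c_0^{-1}\eta^{-D}$ balls of radius $\eta$.
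- $(L_D)$ For $0<\eta\le\rho\le1$, every closed ball of radius $\rho$ centered in $\Lambda$ contains at least $c_0(\rho/\eta)^D$ points of $\Lambda$ at mutual distances at least $\eta$.

We call $\Lambda$ *$D$-regular* if it has both properties.

Finite sets are $0$-regular, and a box with exactly $D$ nondegenerate sides is $D$-regular. Self-similar Cantor sets give nonintegral values of $D$.

## 3. Main Results

We first prove convergence and then show that the exponents obtained cannot be improved. Put $\beta_n=1-\alpha_n$. The notation $X\lesssim Y$ means that $X\le KY$ with a constant $K$ independent of the running indices and scales.

**Theorem 3.1.** *Consider any problem, let (1.3) hold, and let $\{\alpha_n\}\subset[0,1]$. Assume one of the following.*

1. *$\sum\beta_n^2=\infty$.*
2. *$\{\vartheta_n\}$ lies in a parameter set satisfying $(U_D)$, and $\liminf n^{2/(2+D)}\beta_n>0$.*
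3. *$\{\vartheta_n\}$ lies in a parameter set satisfying $(U_D)$, and $\sum\beta_n^q=\infty$ for some $q>1+D/2$.*

*Then the sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$, and $\{w_n\}$ in (1.2) converge strongly to $P_\Omega x_0$.*

*Proof.* For $\vartheta=(\lambda,r_1,\dots,r_M)$ define

$$E_\lambda u=P_C\bigl(u-\lambda AP_C(u-\lambda Au)\bigr),\qquad G_\vartheta=I-SE_\lambda T^{F_M}_{r_M}\cdots T^{F_1}_{r_1}.$$

Put $g_n=G_{\vartheta_n}x_n$, so that $w_n=x_n-\beta_ng_n$. Also put $u_n^0=x_n$ and $u_n^k=T^{F_k}_{r_{k,n}}u_n^{k-1}$, so that $u_n^M=u_n$.

*Step 1. The sequence $\{x_n\}$ converges strongly.*

Let $v\in\Omega$. Lemmas 2.1 and 2.2 give

$$\|x_n-g_n-v\|^2\le\|x_n-v\|^2-\sum_{k=1}^M\|u_n^k-u_n^{k-1}\|^2-(1-b^2L^2)\|u_n-y_n\|^2.\tag{3.1}$$

Hence $\|w_n-v\|\le\|x_n-v\|$. By induction, each $C_n$ is closed and convex and contains $\Omega$, so the scheme is well defined.

The numbers $t_n=\|x_n-x_0\|^2$ are nondecreasing and bounded by $\|P_\Omega x_0-x_0\|^2$. By (2.1),

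$$\|x_m-x_n\|^2\le t_m-t_n\qquad(m>n).\tag{3.2}$$

Thus $x_n\to\bar x\in C$, with $\|\bar x-x_0\|\le\|P_\Omega x_0-x_0\|$.

*Step 2. The conclusion holds if $\liminf\|g_n\|=0$.*

Take a subsequence along which $g_n\to0$. Along it, (3.1) shows that every $u_n^k$ and $y_n$ tends to $\bar x$. So does $E_{\lambda_n}u_n$, because $\|E_{\lambda_n}u_n-y_n\|\le\|u_n-y_n\|$. Since $SE_{\lambda_n}u_n=x_n-g_n$, we obtain $S\bar x=\bar x$.

For $y\in C$, the definition of $y_n$, (2.2), and (A2) give

$$\langle Au_n,y-y_n\rangle\ge\frac{\langle u_n-y_n,y-y_n\rangle}{\lambda_n},\qquad F_k(y,u_n^k)\le\frac{\langle y-u_n^k,u_n^k-u_n^{k-1}\rangle}{r_{k,n}}.$$

In the limit, (1.3) and (A4) yield $\bar x\in\mathrm{VI}(C,A)$ and $F_k(y,\bar x)\le0$ for all $y\in C$. For $z_t=ty+(1-t)\bar x$ it follows that $0=F_k(z_t,z_t)\le tF_k(z_t,y)$. Now (A3) gives $F_k(\bar x,y)\ge0$.

Therefore $\bar x\in\Omega$, and $\bar x=P_\Omega x_0$ by Step 1. For every $n$, the distances from $u_n$, $y_n$, and $w_n$ to $\bar x$ are then at most $2\|x_n-\bar x\|$. This completes the step.

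From now on suppose, for a contradiction, that $\|g_n\|^2\ge2\varepsilon>0$ for all $n\ge n_*$.

*Step 3. Condition 1 is impossible.*

Since $x_{n+1}\in C_{n+1}$, we have $\beta_n\|g_n\|=\|x_n-w_n\|\le2\|x_n-x_{n+1}\|$. By (3.2), $\sum\beta_n^2<\infty$.

*Step 4. A counting estimate under $(U_D)$.*

Let $0<\delta\le1$. Let $J$ be a nonempty finite set of indices $n\ge n_*$ with $\beta_n\ge\delta$, and put $\Delta=t_{\max J}-t_{\min J}$. We show that

$$|J|\,\delta^{1+D/2}\lesssim\delta+\sqrt\Delta+\Delta(1+\log|J|).\tag{3.3}$$

For $n\in J$ and $m>n$, the inclusion $x_m\in C_{n+1}$ gives

$$\langle g_n,x_n-x_m\rangle\ge\tfrac12\beta_n\|g_n\|^2\ge\varepsilon\delta.\tag{3.4}$$

The mapping $E_\lambda$ is $3$-Lipschitz continuous, so $G_\vartheta$ is $4$-Lipschitz continuous. The intermediate points in the evaluation of $G_\vartheta x_n$ are bounded uniformly in $n$ and $\vartheta\in\Lambda$, and $A$ is bounded on bounded sets. By (2.3) and the compactness of $\Lambda$, there is a constant $K$ with

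$$\|G_\vartheta x_n\|\le K,\qquad\|G_\vartheta x_n-G_{\vartheta'}x_n\|\le K|\vartheta-\vartheta'|\qquad(\vartheta,\vartheta'\in\Lambda).$$

Cover $\Lambda$ by at most $c_0^{-1}\delta^{-D/2}$ balls of radius $\sqrt\delta$. One of them contains $\vartheta_{n_0},\dots,\vartheta_{n_p}$, where $n_0<\dots<n_p$ belong to $J$ and $p+1\ge c_0|J|\delta^{D/2}$. If $p=0$, then (3.3) holds.

If $p\ge1$, sum (3.4) over consecutive indices $n_i$, replace each $G_{\vartheta_{n_i}}$ by $G_{\vartheta_{n_0}}$, and apply Lemma 2.4 and (3.2):

$$\begin{aligned}
\varepsilon p\delta&\le\sum_{i<p}\langle G_{\vartheta_{n_0}}x_{n_i},x_{n_i}-x_{n_{i+1}}\rangle+2K\sqrt\delta\sum_{i<p}\|x_{n_i}-x_{n_{i+1}}\|\\
&\le K\sqrt\Delta+4\Delta(1+\log|J|)+2K\sqrt{p\delta\Delta}.
\end{aligned}$$

The last term is at most $\varepsilon p\delta/2+2K^2\Delta/\varepsilon$. This proves (3.3).

*Step 5. Conditions 2 and 3 are impossible.*

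Under condition 2, for large $i$ apply (3.3) with $J=\{2^i,\dots,2^{i+1}\}$ and with $\delta$ a small fixed multiple of $2^{-2i/(2+D)}$. The left side is bounded below by a positive constant. The corresponding numbers $\Delta_i$ are summable, so $i\Delta_i\to0$ along a subsequence. Along this subsequence the right side tends to $0$, a contradiction.

Under condition 3, choose $q'\in(1+D/2,q)$. Since $\Delta$ is bounded, (3.3) gives $|J|/(1+\log|J|)\lesssim\delta^{-1-D/2}$. Hence $\#\{n:\beta_n\ge\delta\}\lesssim\delta^{-q'}$. Summing over dyadic $\delta$ gives $\sum\beta_n^q<\infty$, again a contradiction. □

**Theorem 3.2.** *Let $\Lambda$ be a parameter set satisfying $(L_D)$, and let $\{\alpha_n\}\subset[0,1]$ be nondecreasing. Suppose that $\sum\beta_n^q<\infty$, where either $q=1$, or*

$$1<q\le2\quad\text{and}\quad q<1+D/2.$$

*Then there are a problem in a separable Hilbert space and a sequence $\{\vartheta_n\}\subset\Lambda$ for which the iterates of (1.2) satisfy $\inf_n\operatorname{dist}(x_n,\Omega)>0$.*

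*Proof.* If $\sum\beta_n<\infty$, take $H=C=\mathbb R$, $F_k=0$, $A=0$, $S=0$, and $x_0=1$. Then $\Omega=\{0\}$, while $x_{n+1}=(1-\beta_n/2)x_n$ has a positive limit. We may therefore assume that $\sum\beta_n=\infty$. In particular, $q>1$ and every $\beta_n$ is positive.

*Step 1. Reduction to a sequence of linear inequalities.*

Suppose that vectors $\psi_n\in\ell^2$ with $\psi_n\ge0$ and $\|\psi_n\|\le1$ are chosen successively. Let

$$Q_1=\{(s,\xi)\in\mathbb R\times\ell^2:s\ge1,\ \xi\ge0\}.$$

Let $(s_n,\xi_n)$ be the point of least norm in $Q_n$, and obtain $Q_{n+1}$ by adding the inequality

$$s+\langle\psi_n,\xi\rangle\ge s_n+\langle\psi_n,\xi_n\rangle+\delta_n,\qquad\delta_n=\tfrac12\beta_n(1+\|\psi_n\|^2)\in[\beta_n/2,\beta_n].\tag{3.5}$$

We claim that it suffices to choose $\psi_n$ and $\vartheta_n\in\Lambda$ so that $\{(s_n,\xi_n)\}$ is bounded and

$$\|(\xi_n+\psi_n)-(\xi_j+\psi_j)\|^2\le\|\xi_n-\xi_j\|^2+9|\vartheta_n-\vartheta_j|^2\qquad\text{for all }n,j.\tag{3.6}$$

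Given such a choice, let $H=\mathbb R\times\mathbb R^{M+1}\times\ell^2$, with points $x=(s,p,\xi)$ and $p=(p_0,\dots,p_M)$. Let $C=\{s\ge1,\ \xi\ge0\}$. For $x'=(s',p',\xi')$ define

$$F_k(x,x')=p_k(p_k'-p_k),\qquad Ax=\bigl(0,(Lp_0/4,0,\dots,0),0\bigr).$$

These data satisfy the standing assumptions. Put $p^*=(P,\dots,P)$ and $x_0=(0,p^*,0)$, where $P>0$.

The resolvents followed by $E_\lambda$ send $(s,p^*,\xi)\in C$ to $(s,\pi(\vartheta),\xi)$, where

$$\pi(\vartheta)=P\Bigl(1-\frac{\lambda L}4+\frac{\lambda^2L^2}{16},\ \frac1{1+r_1},\dots,\frac1{1+r_M}\Bigr).$$

Each entry depends on one parameter, and its derivative is bounded away from zero on the relevant compact interval. Fix $P$ so large that $|\pi(\vartheta)-\pi(\vartheta')|\ge3|\vartheta-\vartheta'|$ on $\Lambda$.

With $x^*=(R,0,0)$, prescribe

$$S(s_n,\pi(\vartheta_n),\xi_n)=(s_n+1,p^*,\xi_n+\psi_n),\qquad Sx^*=x^*.$$

By (3.6), this assignment is nonexpansive on pairs not involving $x^*$. By boundedness, for large $R$ we also have

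$$(R-s_n-1)^2+|p^*|^2+\|\xi_n+\psi_n\|^2\le(R-s_n)^2\qquad\text{for all }n,$$

which covers the remaining pairs. All prescribed values belong to $C$. Lemma 2.3, followed by composition with $P_C$, gives a nonexpansive $S:C\to C$ with these values. Moreover, $x^*\in\Omega$.

If $x_n=(s_n,p^*,\xi_n)$, then $w_n=x_n+\beta_n(1,0,\psi_n)$, and the inequality defining $C_{n+1}$ is exactly (3.5). By induction, $x_n=(s_n,p^*,\xi_n)$ for all $n$. Every point of $\Omega$ has $p=0$, so $\operatorname{dist}(x_n,\Omega)\ge P$. This proves the claim.

*Step 2. Vectors and parameters indexed by words.*

If $q<2$, choose $d$ with $2(q-1)<d<\min\{D,2\}$. If $q=2$, choose $d\in(2,D)$. For a large integer $l_0$ put

$$m_l=2^{l+l_0},\qquad N_l=m_1\cdots m_l,\qquad\eta_l=N_l^{-1/d},\qquad N_0=\eta_0=1.$$

We take $l_0$ so large that $m_l^{1/d}\ge12$ and $c_012^{-D}m_l^{D/d}\ge m_l+1$ for all $l\ge1$.

Label the standard basis of $\ell^2$ as $e_{l,c}$, where $l\ge1$ is the *level* and $1\le c\le m_l$. A *word* is a finitely supported sequence $\nu=(\nu_1,\nu_2,\dots)$ with $\nu_l\in\{0,\dots,m_l\}$. Define

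$$\psi(\nu)=\sum_{l:\,\nu_l\ne0}\eta_le_{l,\nu_l}.$$

Then $\psi(\nu)\ge0$ and $\|\psi(\nu)\|\le1$.

We next assign points $\vartheta(\nu)\in\Lambda$ so that

$$|\vartheta(\nu)-\vartheta(\nu')|\ge\eta_l\quad\text{if }\nu\text{ and }\nu'\text{ first differ at position }l.\tag{3.7}$$

Choose $\vartheta(0)\in\Lambda$ arbitrarily. Suppose that $\vartheta(\nu)$ is defined for a word supported in $\{1,\dots,l-1\}$. By $(L_D)$, the ball of radius $\eta_{l-1}/2$ about $\vartheta(\nu)$ contains $m_l+1$ points of $\Lambda$ at mutual distances at least $6\eta_l$. At most one of them is closer than $3\eta_l$ to $\vartheta(\nu)$. Assign $m_l$ of the others to the words obtained from $\nu$ by making its $l$th entry nonzero.

The entries after position $l$ move the assigned point by at most $\sum_{i\ge l}\eta_i/2\le\eta_l$. This proves (3.7).

To *play* $\nu$ at time $n$ means to set $\psi_n=\psi(\nu)$ and $\vartheta_n=\vartheta(\nu)$. We shall arrange that

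$$0\le\langle\xi_n,e_{l,c}\rangle\le\eta_l\qquad\text{for all }n,l,c.\tag{3.8}$$

This implies (3.6). Indeed, (3.6) is trivial if the same word is played at times $n$ and $j$. If the two words first differ at position $l$, then $\psi_n-\psi_j$ vanishes below level $l$. At each level $i\ge l$ it has at most two nonzero coordinates, each of modulus $\eta_i$. Hence

$$2\langle\xi_n-\xi_j,\psi_n-\psi_j\rangle+\|\psi_n-\psi_j\|^2\le6\sum_{i\ge l}\eta_i^2\le9\eta_l^2,$$

and (3.7) applies.

*Step 3. Many plays can have the effect of one inequality.*

Put

$$\varepsilon_l=2m_l^{-1/d}\le1,\qquad\omega_l=\sqrt{m_l}\,\frac{\eta_{l+1}}{\eta_l}=2^{-1/d}m_l^{1/2-1/d},$$

and define

$$B_1=1,\qquad B_{l+1}=B_l\bigl(2+(1+\varepsilon_l)\omega_l\bigr).\tag{3.9}$$

A nonzero word has *order* $l$ if its first nonzero entry is at position $l$. For a word of order $l+1$ we have $\|\psi(\nu)\|\le(1+\varepsilon_l)\eta_{l+1}$.

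In this step we freeze the variable $s$. Thus the current set is a subset of $\{\xi\ge0\}$, the current point $\xi_n$ is its point of least norm, and playing $\nu\ne0$ adds

$$\langle\psi(\nu),\xi\rangle\ge\langle\psi(\nu),\xi_n\rangle+\delta_n.$$

Assume that $\beta_n\le\delta$ from the present time onward.

**Claim.** *Let $\nu$ have order $l$. Suppose that the current set $Q$ can be described by $\xi\ge0$ and inequalities involving neither the coordinate $(l,\nu_l)$ nor any coordinate of level below $l$. Let $\hat\xi$ be the current point. Then there is a finite sequence of at least $N_{l-1}$ plays, all agreeing with $\nu$ from position $l$ onward, whose last inequality is*

$$\langle\psi(\nu),\xi\rangle\ge\langle\psi(\nu),\hat\xi\rangle+h,\qquad0<h\le B_l\delta,\tag{3.10}$$

*and none of whose inequalities has a larger right side.*

We first record two consequences. Each word $\nu'$ played in the Claim satisfies $\psi(\nu')\ge\psi(\nu)$. On $\{\xi\ge0\}$, therefore, (3.10) implies all the other inequalities added, and the final set is $Q$ intersected with (3.10).

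Also, $\hat\xi$ vanishes at the coordinate $(l,\nu_l)$, and $\hat\xi+(h/\eta_l)e_{l,\nu_l}$ belongs to the final set. Consequently,

$$\text{the squared norm of the current point increases by at most }(B_l\delta/\eta_l)^2.\tag{3.11}$$

We prove the Claim by induction. For $l=1$, play $\nu$ once.

Let $\nu$ have order $l+1$, and let $\nu^c$ be obtained from $\nu$ by setting its $l$th entry equal to $c$. Apply the Claim to $\nu^1,\dots,\nu^{m_l}$ in turn. Its hypothesis holds each time, because the application to $\nu^c$ leaves just one new inequality,

$$\langle\psi(\nu^c),\xi\rangle\ge b_c,$$

whose only coordinate of level at most $l$ is $(l,c)$. This uses at least $m_lN_{l-1}=N_l$ plays.

By (2.1) and (3.11), every current point $\xi$ obtained so far satisfies $\|\xi-\hat\xi\|\le\sqrt{m_l}\,B_l\delta/\eta_l$. Hence

$$\langle\psi(\nu),\xi-\hat\xi\rangle\le(1+\varepsilon_l)\omega_lB_l\delta.\tag{3.12}$$

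When the application to $\nu^c$ begins, the coordinate $(l,c)$ of the current point is zero. At that moment $\psi(\nu^c)$ and $\psi(\nu)$ have the same inner product with the current point. It follows that $b_1>\langle\psi(\nu),\hat\xi\rangle$ and

$$\max_cb_c\le b^*:=\langle\psi(\nu),\hat\xi\rangle+(1+\varepsilon_l)\omega_lB_l\delta+B_l\delta.$$

Now play $\nu$ repeatedly, and stop as soon as the right side of the new inequality is at least $\max_cb_c$. By (3.12), the first right side is at most $b^*$. Each new inequality is active at the next point, so each further play raises the right side by $\delta_n\in[\beta_n/2,\delta]$. Since $\sum\beta_n=\infty$, the process stops. The last right side is at most

$$b^*+\delta\le\langle\psi(\nu),\hat\xi\rangle+B_{l+1}\delta.$$

This proves the Claim.

*Step 4. Cycles.*

We return to the variables $(s,\xi)$. The numbers $Z_l=\eta_l^2/B_l$ decrease to $0$. Play the zero word until $2\beta_n\le Z_1$. The current set then has the form $\{s\ge\sigma,\ \xi\ge0\}$ with $\sigma\ge1$. We describe a *cycle*, which leads from a set of this form to another one.

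If the cycle starts at time $n$, let $\delta$ be the power of $2$ with $\delta/2<\beta_n\le\delta$. Determine $l$ and $m$ by

$$Z_{l+1}<\delta\le Z_l,\qquad m=\min\{m_l,\lfloor Z_l/\delta\rfloor\}\ge1.\tag{3.13}$$

With $s$ frozen at $\sigma$, apply the Claim successively to the words whose only nonzero entry is $\nu_l=c$, for $c=1,\dots,m$. By (3.11), each resulting point $\xi$ satisfies

$$\sqrt m\,\|\xi\|\le mB_l\delta/\eta_l\le\eta_l.\tag{3.14}$$

We check that freezing $s$ has changed nothing. At any of these times, let $(\sigma+t,\xi')$ satisfy the corresponding unfrozen inequalities, so that $t\ge0$. Then

$$\xi'+\frac t{\eta_l}\sum_{c=1}^me_{l,c}$$

satisfies the frozen ones, because every word played in the cycle has its $l$th entry in $\{1,\dots,m\}$. The minimality of $\xi$ and (3.14) give $\langle\xi,\xi'-\xi\rangle\ge-t$. Therefore

$$\bigl\langle(\sigma,\xi),\,(\sigma+t,\xi')-(\sigma,\xi)\bigr\rangle\ge(\sigma-1)t\ge0.$$

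So $(\sigma,\xi)$ is the point of least norm in the unfrozen set, and by induction the plays are those of (3.5).

Each of the $m$ applications starts with $\langle\psi(\nu),\hat\xi\rangle=0$. Hence all inequalities (3.5) added so far have right sides at most $\sigma+B_l\delta$. Finish the cycle by playing the zero word until $s\ge\sigma+B_l\delta$. All earlier inequalities then become redundant, and the current set is

$$\{s\ge\sigma',\ \xi\ge0\},\qquad\sigma'\le\sigma+2B_l\delta.$$

During these last plays (3.14) remains true, since the last frozen $\xi$ is feasible together with the current value of $s$. Coordinates of level above $l$ vanish throughout the cycle. Thus (3.8) holds, and $\|\xi_n\|\le1$ for all $n$.

In summary, a cycle lasts at least $mN_{l-1}$ plays and raises $s$ by at most $2B_l\delta$. We repeat cycles indefinitely.

*Step 5. The sequence $\{s_n\}$ is bounded.*

We first show that the quantities in (3.13) satisfy

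$$\frac{B_l\delta}{mN_{l-1}}\lesssim\delta^q.\tag{3.15}$$

Suppose that $d<2$. Then $\omega_l\le1$, so $B_l\le4^l$. Since $\log N_l$ grows quadratically in $l$, the numbers $B_{l+1}$ and $m_{l+1}$ are $N_{l-1}^{o(1)}$. By (3.13), $\delta=N_{l-1}^{-2/d+o(1)}$. The left side of (3.15) is therefore at most $\delta^{1+d/2-o(1)}$ as $\delta\to0$. Since $1+d/2>q$, this proves (3.15).

Suppose that $d>2$, so that $q=2$. Then $\sum(\varepsilon_l+2/\omega_l)<\infty$, and (3.9) gives

$$B_l\lesssim\prod_{i<l}\omega_i\lesssim\eta_l\sqrt{N_{l-1}},\qquad\frac{Z_l}{Z_{l+1}}=m_{l+1}^{2/d}\frac{B_{l+1}}{B_l}\lesssim m_l^{1/2+1/d}\le m_l.$$

By the second estimate and (3.13), $Z_l/\delta\lesssim m$. The first estimate now gives

$$\frac{B_l\delta}{mN_{l-1}}\lesssim\frac{B_l^2\delta^2}{\eta_l^2N_{l-1}}\lesssim\delta^2,$$

which is (3.15).

For a dyadic $\delta$, let $n(\delta)=\#\{n:\delta/2<\beta_n\le\delta\}$. These indices are consecutive, so at most $1+n(\delta)/(mN_{l-1})$ cycles use this value of $\delta$. By (3.15), the total increase of $s$ over all cycles is at most a constant multiple of

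$$\sum_\delta B_{l(\delta)}\delta+\sum_\delta n(\delta)\delta^q\le2\sum_lB_lZ_l+2^q\sum_n\beta_n^q=2\sum_l\eta_l^2+2^q\sum_n\beta_n^q<\infty.$$

Thus $\{(s_n,\xi_n)\}$ is bounded and (3.6) holds. Step 1 completes the proof. □

The two theorems give the following characterizations.

**Corollary 3.3.** *Let $\Lambda$ be a $D$-regular parameter set, and let $\alpha_n=1-n^{-\gamma}$ with $\gamma>0$. The scheme (1.2) converges strongly to $P_\Omega x_0$ for every problem and every sequence $\{\vartheta_n\}\subset\Lambda$ if and only if*

$$\gamma\le\max\Bigl\{\frac12,\ \frac2{2+D}\Bigr\}.$$

*Proof.* Sufficiency follows from conditions 1 and 2 of Theorem 3.1. If $\gamma>1$, apply Theorem 3.2 with $q=1$. If $\gamma\le1$ exceeds the stated bound, apply it with $1/\gamma<q<\min\{2,1+D/2\}$. □

**Corollary 3.4.** *Let $M\ge2$, and let $\{\alpha_n\}\subset[0,1]$ be nondecreasing. The scheme (1.2) converges strongly to $P_\Omega x_0$ for every problem and all parameters satisfying (1.3) if and only if*

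$$\sum_{n=1}^\infty(1-\alpha_n)^2=\infty.$$

*For $M=1$ this condition is sufficient, and its exponent cannot be replaced by any $q\in[1,2)$.*

*Proof.* Sufficiency is condition 1 of Theorem 3.1. For the converse, take a nondegenerate box $\Lambda$, which is $(M+1)$-regular. If $M\ge2$, Theorem 3.2 applies with $q=2$. If $M=1$, use Corollary 3.3 with $D=2$ and $\gamma=1/q$. □

**Remark 3.5.** Theorem 3.1 contains [7, Theorem 3.1], since $\sup\alpha_n<1$ implies condition 1. So does the weaker assumption $\liminf\alpha_n<1$. Taking $F_k=0$, $A=0$, and constant $\vartheta_n$, we also obtain strong convergence of the method of [4] for one nonexpansive mapping whenever $\liminf n(1-\alpha_n)>0$.

**Remark 3.6.** The necessity statements concern guarantees over all Hilbert spaces, and a fixed finite-dimensional space may admit weaker conditions. For $D<2$, we have settled the critical case for power sequences. We have not determined whether $\sum\beta_n^{1+D/2}=\infty$ alone is sufficient.
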